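\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\F}{\mathscr{F}}

\begin{document}

\title{\textbf{Maximal inequalities for the Ornstein-Uhlenbeck process beyond moderate functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be the one-dimensional Ornstein-Uhlenbeck process with unit friction, started at zero, and let $X^*$ be the running maximum of $|X|$. Jia and Zhao proved that for a moderate function $f$, the expectations of $f(X^*_\tau)$ and $f(\log^{1/2}(1+\tau))$ are comparable, uniformly over stopping times $\tau$. Among the continuous nondecreasing functions that vanish exactly at zero, we determine all those for which either half of this comparison is true. The upper inequality holds if and only if $f(x+x^{-1}\log(1+x^2))/f(x)$ is bounded, and it then implies the lower one. The lower inequality alone is characterized by a doubling condition at zero and an integral test. It holds for $\exp(ax^3)-1$, $a>0$, if and only if $a\le 4/(3\sqrt\pi)$. We also find all pairs $f,G$ of such functions for which the expectations of $f(X^*_\tau)$ and $G(\tau)$ are comparable. Two-sided exponential estimates for normalized continuous local martingales follow.\\

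\noindent
\textbf{Keywords}: non-moderate function, stopping time, good $\lambda$ inequality, moving boundary\\

\noindent
\textbf{AMS Subject Classifications}: 60E15, 60G40, 60J60, 60G44
\end{abstract}

\section{Introduction}
The velocity of a particle subject to linear friction and white noise is modelled by the Ornstein-Uhlenbeck process
\begin{equation}\label{system}
dX_t=-\alpha X_t\,dt+dW_t,\qquad X_0=0,
\end{equation}
where $\alpha>0$ and $W$ is a standard Brownian motion. The running maximum $X^*_t=\sup_{s\le t}|X_s|$ is of order $t^{1/2}$ for small $t$ and of order $\log^{1/2}t$ for large $t$. Maximal inequalities describe how much of this survives when $t$ is replaced by a stopping time.

Their prototype is the Burkholder-Davis-Gundy inequality \cite[Chapter IV]{RY}. For a continuous local martingale $M$ with $M_0=0$ and a moderate function $f$, it reads
\[
\E f(M^*_\tau)\asymp\E f([M]_\tau^{1/2}).
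\]
Here moderate means essentially that $f(2x)/f(x)$ is bounded, and $\asymp$ means that each side is at most a constant multiple of the other.

The first analogue for \eqref{system} is due to Graversen and Peskir \cite{GP}. They derived the case $f(x)=x$ of
\begin{equation}\label{JZ}
\E f(X^*_\tau)\asymp\E f\big(\log^{1/2}(1+\alpha\tau)\big)
\end{equation}
from Lenglart's domination principle \cite{Lenglart}, and Peskir \cite{Peskir} carried the method over to other diffusions. Jia and Zhao \cite{JZ} proved \eqref{JZ} for every moderate $f$. Later work established moderate inequalities for upward skip-free Markov chains \cite{Jia} and for a wide class of diffusions \cite{CCCJ}. For the process \eqref{system}, the result of \cite{CCCJ} is again \eqref{JZ} with $f$ moderate. Non-moderate inequalities of Burkholder-Davis-Gundy type were studied in \cite{JY,dlPE}, but we know of no description of the functions for which either half of \eqref{JZ} holds.

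In this paper we give that description for each half. We work with continuous nondecreasing functions vanishing exactly at zero, and with the normalized maximum $\sqrt\alpha X^*_\tau$. The two answers are very different. The upper inequality, and with it the two-sided one, extends to functions growing like $\exp(ax^2/\log x)$. The lower inequality extends to functions growing like $\exp(ax^3)$, with the critical value $a=4/(3\sqrt\pi)$ included. We also allow any function of $\tau$ from the same class on the right side of \eqref{JZ}. A two-sided inequality for $\exp(\theta x^2)-1$, $\theta>0$, then exists exactly when $\theta<1$. We do not determine the best multiplicative constants.

The two-sided results rest on an averaged form of the good $\lambda$ method of Burkholder \cite{Burkholder}, which reduces them to deterministic times and hitting times. For the lower inequality alone, we use the Legendre transform to construct from $f$ a family of moving boundaries, and show that their crossing times are extremal up to a constant factor.

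\section{Results}
Let $X$ solve \eqref{system}, where $W$ is a Brownian motion with respect to a filtration $\{\F_t\}$ satisfying the usual conditions. Stopping times refer to this filtration. Let $\A$ be the class of continuous nondecreasing functions $f:\R_+\to\R_+$ with $f(0)=0$ and $f(x)>0$ for $x>0$. Values at infinity are understood as limits.

\begin{definition}
A function $f\in\A$ is \emph{moderate} if $f(2x)/f(x)$ is bounded on $(0,\infty)$, and \emph{moderate at zero} if this ratio is bounded on $(0,1]$. It is \emph{weakly moderate} if there is $A<\infty$ such that
\begin{equation}\label{weak}
f\Big(x+\frac{\log(1+x^2)}{x}\Big)\le Af(x)\quad\text{for all }x>0.
\end{equation}
\end{definition}

Since $\log(1+x^2)\le x^2$, moderate functions are weakly moderate. So is the function $\exp(ax^2/\log(e+x))-1$, for every $a>0$. Put
\[
g(t)=\log^{1/2}(1+t).
\]
We say that $f$ satisfies the \emph{upper inequality}, respectively the \emph{lower inequality}, if there is $C<\infty$ such that for all stopping times $\tau$,
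\begin{align}
\E f(\sqrt\alpha X^*_\tau)&\le C\,\E f(g(\alpha\tau)),\label{upper}\\
\text{respectively}\qquad \E f(g(\alpha\tau))&\le C\,\E f(\sqrt\alpha X^*_\tau).\label{lower}
\end{align}
The process $\sqrt\alpha X_{t/\alpha}$ solves \eqref{system} with $\alpha=1$ and a rescaled Brownian motion. Hence neither the conditions nor the constants below depend on $\alpha$.

\begin{theorem}\label{main}
For $f\in\A$ the following are equivalent:
\begin{itemize}
\item[(a)] $f$ satisfies both the upper and the lower inequality;
\item[(b)] \eqref{upper} holds, with one constant, for all deterministic times $\tau$;
\item[(c)] $f$ is weakly moderate.
\end{itemize}
\end{theorem}

For moderate $f$ the factor $\sqrt\alpha$ can be absorbed in the constants, so Theorem \ref{main} contains the main theorem of \cite{JZ}. To reach larger functions one has to replace $g$ by
\[
h(t)=\log^{1/2}\big(1+t\log^{1/2}(e+t)\big).
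\]
The next theorem shows that no other choice goes further.

\begin{theorem}\label{clock}
Let $f,G\in\A$. Then $\E f(\sqrt\alpha X^*_\tau)\asymp\E G(\alpha\tau)$ uniformly over all stopping times if and only if $f$ is moderate at zero, $G\asymp f\circ h$ on $\R_+$, and there are $\theta\in(0,1)$ and $A<\infty$ such that
\begin{equation}\label{subcritical}
f(y)\le Ae^{\theta(y^2-x^2)}f(x)\quad\text{for }1\le x\le y.
\end{equation}
In this case $G$ is moderate.
\end{theorem}

For the lower inequality alone we need the function
\[
u(x)=2\int_0^xe^{y^2}\int_0^ye^{-z^2}\,dz\,dy.
\]
Given $f\in\A$, $x\ge1$ and $r\ge0$, let $b_x(r)$ be the largest maximizer of $ru(z)-f(z)$ over $z\in\{0\}\cup[1,x]$. Set
\[
\Theta_x(r)=\int_0^ru(b_x(q))\,\frac{dq}{q},\qquad
I(x)=\int_0^\infty f\big(g(\Theta_x(r))\wedge x\big)\,\frac{dr}{r^2}.
\]

\begin{theorem}\label{test}
A function $f\in\A$ satisfies the lower inequality if and only if it is moderate at zero and $\sup_{x\ge1}I(x)/u(x)<\infty$.
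\end{theorem}

The fastest growth compatible with the lower inequality can be found explicitly.

\begin{theorem}\label{cubic}
Let $f\in\A$ and $\kappa=4/(3\sqrt\pi)$.
\begin{itemize}
\item[(a)] The lower inequality holds if $f$ is moderate at zero and, for some $A\ge1$,
\begin{equation}\label{increments}
f(y)\le A\exp\{\kappa(y^3-x^3)+A(y^2-x^2)\}f(x)\quad\text{for }1\le x\le y.
\end{equation}
\item[(b)] If the lower inequality holds, then there is $A<\infty$ such that $f(x)\le\exp(\kappa x^3+Ax^2)$ for all $x\ge1$.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $f(x)=\exp(ax^p)-1$ with $a,p>0$. The upper inequality holds if and only if $p<2$. The lower inequality holds if and only if either $p<3$, or $p=3$ and $a\le4/(3\sqrt\pi)$.
\end{corollary}

\begin{proof}
The function $f$ is moderate at zero. For large $x$, the difference $(x+x^{-1}\log(1+x^2))^p-x^p$ is of order $x^{p-2}\log x$, so \eqref{weak} holds exactly when $p<2$. In the range stated for the lower inequality we have $apx^{p-1}\le3\kappa x^2+2Ax$ on $[1,\infty)$ for large $A$, which gives \eqref{increments}. Outside that range, Theorem \ref{cubic}(b) applies.
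\end{proof}

As in \cite{GP,JZ}, a time change transfers the estimates to continuous local martingales, and in particular to Brownian motion.

\begin{corollary}
Let $M$ be a continuous local martingale with $M_0=0$ and let $\tau$ be a stopping time. Put
\[
V=\sup_{t\le\tau}\frac{|M_t|}{\sqrt{2(1+[M]_t)}},\qquad \ell=\log(1+[M]_\tau).
\]
Then $\E f(V)\asymp\E f(\log^{1/2}(1+\ell))$ for every weakly moderate $f$, and for $0<\theta<1$,
\[
\E\big[e^{\theta V^2}-1\big]\asymp\E\Big[\big(1+\ell\log^{1/2}(e+\ell)\big)^\theta-1\Big].
\]
The constants depend only on $f$ and on $\theta$, respectively.
\end{corollary}

\begin{proof}
On an enlargement of the probability space, $M_t=B_{[M]_t}$, where $B$ is a Brownian motion in a filtration for which $[M]_\tau$ is a stopping time \cite[Chapter V]{RY}. The process $X_t=2^{-1/2}e^{-t}B_{e^{2t}-1}$ solves \eqref{system} with $\alpha=1$ in the correspondingly changed filtration. In that filtration $\ell/2$ is a stopping time, and $V=X^*_{\ell/2}$. Now apply Theorems \ref{main} and \ref{clock}. By the last assertion of Theorem \ref{clock}, we may replace $\ell/2$ by $\ell$.
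\end{proof}

Theorems \ref{main} and \ref{clock} will be deduced from the following principle. For the processes and functions $G$ that it covers, it gives a necessary and sufficient condition in place of the sufficient conditions of \cite[Theorems 2.3 and 2.4]{CCCJ}. The function $f$ need not be moderate.

\begin{theorem}\label{markov}
Let $R$ be a continuous time-homogeneous strong Markov process on $\R_+$ with respect to $\{\F_t\}$. Assume that $R_0=0$ and that the hitting times $T_x=\inf\{t:R_t=x\}$ are almost surely finite. Let $f,G\in\A$ with $G$ moderate. Then $\E f(R^*_\tau)\asymp\E G(\tau)$ uniformly over all stopping times if and only if there is $K<\infty$ such that
\begin{equation}\label{twotests}
\E f(R^*_t)\le KG(t)\quad\text{and}\quad\E G(T_x)\le Kf(x)\quad\text{for all }t,x>0.
\end{equation}
\end{theorem}

\section{Proofs of Theorems \ref{main}, \ref{clock} and \ref{markov}}
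From now on $\alpha=1$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$ and $G$, but not on stopping times or on running variables such as $x$ and $t$. By monotone convergence, it is enough to prove maximal inequalities for bounded stopping times.

The function $u$ is even and convex, $u(x)\ge x^2$, and $\frac12u''-xu'=1$. Moreover $u'(x)\le\sqrt\pi e^{x^2}$ and
\begin{equation}\label{usize}
u(x)\asymp\frac{e^{x^2}-1}{1+x}\quad(x>0),\qquad
u(x)=\frac{\sqrt\pi}{2x}e^{x^2}\big(1+O(x^{-2})\big)\quad(x\to\infty).
\end{equation}
Let $T_x=\inf\{t:|X_t|=x\}$. As in \cite{GP,JZ}, It\^o's formula shows that $u(X_t)-t$, stopped at $T_x$, is a uniformly integrable martingale. In particular,
\begin{equation}\label{ito}
\E T_x=u(x),\qquad \Pn(T_x\le t)\le t/u(x).
\end{equation}
The identity $X_t=W_t-\int_0^te^{s-t}W_s\,ds$ gives $X^*_t\le2W^*_t$.

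We begin with an estimate for moving boundaries. Bounds of this kind, in the equivalent Brownian formulation, go back at least to Bass and Cranston \cite{BC}. We need a version that is uniform in the boundary. Its proof uses \v{S}id\'ak's inequality \cite{Sidak}: for a centered Gaussian vector $(\xi_0,\dots,\xi_n)$ and positive numbers $c_i$,
\[
\Pn(|\xi_i|\le c_i,\ 0\le i\le n)\ge\Pn(|\xi_0|\le c_0)\,\Pn(|\xi_i|\le c_i,\ 1\le i\le n).
\]

\begin{lemma}\label{boundary}
Let $b:\R_+\to[1,\infty)$ be nondecreasing and right-continuous. Put $y=u\circ b$ and $\tau=\inf\{t:|X_t|\ge b(t)\}$. Then $X^*_\tau=|X_\tau|=b(\tau)$ on $\{\tau<\infty\}$, and with an absolute constant $C$,
\[
-Cy(0)^{-3/4}\le-\log\Pn(\tau>t)-\int_0^t\frac{ds}{y(s)}\le C\int_0^t\frac{ds}{y(s)^{7/4}},\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
The first assertion follows from $b(\tau)\le|X_\tau|\le X^*_\tau\le b(\tau-)$. It implies that $P(t)=\Pn(\tau>t)$ is continuous. Also $P(t)\ge\Pn(2W^*_t<1)>0$. Put $H=-\log P$ and $m(t)=\E[u(X_t)\mid\tau>t]$. Optional stopping at $\tau\wedge t$ gives
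\[
m(t)P(t)-\int_0^ty\,dP=\int_0^tP(s)\,ds.
\]
Thus $m$ is continuous and locally of finite variation, $m(0)=0$, and
\begin{equation}\label{hazard}
(y-m)\,dH=dt-dm.
\end{equation}

Almost surely $|X_s|\ne b(s-)$ at all of the countably many jump times of $b$. So, up to a null set, $\{\tau>t\}$ is the increasing union, as $\epsilon\downarrow0$, of the events $\{|X_s|\le b(s)-\epsilon\text{ for all }s\le t\}$. Each of these is determined by countably many times $s$. Passing to the limit in \v{S}id\'ak's inequality, we get
\[
\Pn(|X_t|>a\mid\tau>t)\le\Pn(|X_t|>a)\le\Pn(|Z|>a),\qquad a>0,
\]
where $Z$ is centered normal with variance $1/2$. Hence $m(t)\le\E[u(Z)\wedge y(t)]$. Since $y\ge u(1)$ and $\E u(Z)^{3/4}<\infty$,
\begin{equation}\label{mbound}
m(t)\le(1-c)y(t),\qquad m(t)\le Cy(t)^{1/4}.
\end{equation}
By continuity of $m$, the same bounds hold with $y(t-)$.

For $p>0$, integration by parts gives
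\[
\int_0^ty^{-p}\,dm=m(t)y(t)^{-p}+\int_{(0,t]}m\,d(-y^{-p})\ge0.
\]
For $p=1$ the right side is at most $Cy(t)^{-3/4}+C\int_{y(0)}^\infty v^{-7/4}dv\le Cy(0)^{-3/4}$. The case $p=7/4$, together with \eqref{hazard} and \eqref{mbound}, gives
\[
0\le\int_0^t\frac my\,dH\le C\int_0^ty^{-7/4}(y-m)\,dH\le C\int_0^ty(s)^{-7/4}\,ds.
\]
It remains to write \eqref{hazard} as $dH-dt/y=-dm/y+(m/y)\,dH$ and to integrate.
\end{proof}

For constant boundaries the lemma gives the classical exponential limit law:
\begin{equation}\label{exponential}
\lim_{x\to\infty}\Pn(T_x>au(x))=e^{-a},\quad\text{locally uniformly in }a\ge0.
\end{equation}

\begin{lemma}\label{spread}
For each $a>0$, both $\Pn(T_x\le au(x))$ and $\Pn(T_x>au(x))$ are bounded away from zero for $x>0$.
\end{lemma}

\begin{proof}
For large $x$ use \eqref{exponential}. For $x$ in a bounded interval, $t=au(x)$ and the variance of $X_t$ are both of order $x^2$. The claim then follows from $\Pn(T_x\le t)\ge\Pn(|X_t|\ge x)$, from $\Pn(T_x>t)\ge\Pn(2W^*_t<x)$, and from Brownian scaling.
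\end{proof}

We prove the general principle first. Its lower bound follows the good $\lambda$ argument of \cite{JZ,CCCJ}. For the upper bound, we average over the ratio of the two levels.

\begin{proof}[Proof of Theorem \ref{markov}]
The necessity of \eqref{twotests} is clear. Assume \eqref{twotests}, let $G(2t)\le DG(t)$ for all $t$, and put $N_t=f(R^*_t)$. Let $\tau$ be bounded, so that $\E G(\tau)$ and $\E N_\tau$ are finite. For $0<a<f(\infty)$, the time $S_a=\inf\{t:N_t\ge a\}$ is the hitting time of the smallest $x$ with $f(x)=a$. Hence $\E G(S_a)\le Ka$.

A path from $0$ to $x$ visits every $z\in[0,x)$. By the strong Markov property, $T_x$ is therefore stochastically smaller when $R$ starts at $z$ than when it starts at $0$. Consequently,
\begin{equation}\label{aging}
\Pn(T_x>s+t\mid\F_s)\le1_{\{T_x>s\}}\Pn(T_x>t).
\end{equation}
Letting $x\to\infty$ in \eqref{twotests} gives $G(\infty)\le Kf(\infty)$. Thus for $t>0$ the level $a=G(t)/(2KD)$ is below $f(\infty)$, and $\Pn(S_a>t)\le1/(2D)$. By \eqref{aging},
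\[
\Pn(\tau>2t)\le\Pn(N_\tau\ge a)+\Pn(\tau>t,\ S_a>2t)
\le\Pn\big(2KDN_\tau\ge G(t)\big)+\frac{\Pn(\tau>t)}{2D}.
\]
Integration against $dG(t)$ yields
\[
D^{-1}\E G(\tau)\le\E G(\tau/2)\le2KD\,\E N_\tau+(2D)^{-1}\E G(\tau).
\]
So $\E G(\tau)\le4KD^2\E N_\tau$.

For the opposite bound, put $s_a=\sup\{t:G(t)\le2Ka\}\in(0,\infty]$ for $a>0$. Then $\E N_{2s_a}\le2K^2Da$. Let $\beta\ge1$ and $\beta a<f(\infty)$. We have $\Pn(S_a\le s_a)\ge1/2$, and $S_{\beta a}-S_a$ is independent of $\F_{S_a}$. Therefore
\[
\Pn(S_{\beta a}-S_a\le s_a)\le2\Pn(S_{\beta a}\le2s_a)\le2\Pn(N_{2s_a}\ge\beta a).
\]
If $N_\tau>\beta a$ and $G(\tau)\le2Ka$, then $S_a\le S_{\beta a}\le\tau\le s_a$. Since $\{S_a\le\tau\}=\{N_\tau\ge a\}$ belongs to $\F_{S_a}$, it follows that
\[
\Pn(N_\tau>\beta a)\le\Pn(G(\tau)>2Ka)+2\Pn(N_\tau\ge a)\,\Pn(N_{2s_a}\ge\beta a).
\]
This is trivially true also when $\beta a\ge f(\infty)$. For every $a>0$,
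\[
\int_1^\infty\Pn(N_{2s_a}\ge\beta a)\,d\beta\le a^{-1}\E N_{2s_a}\le2K^2D.
\]
Integrating over $a>0$ and $1\le\beta\le\Lambda$, we obtain
\[
(\log\Lambda)\,\E N_\tau\le\frac{\Lambda}{2K}\E G(\tau)+4K^2D\,\E N_\tau.
\]
The choice $\log\Lambda=4K^2D+1$ completes the proof.
\end{proof}

By symmetry, $R=|X|$ satisfies the assumptions of Theorem \ref{markov}. In the next proof, the sufficiency of the growth condition at large times is a form of the Lenglart estimate used in \cite{GP,Peskir}.

\begin{proof}[Proof of Theorem \ref{clock}]
Let $F=f\circ u^{-1}$ on $\R_+$. We first rewrite the conditions in terms of $F$. For $1\le x\le y$, \eqref{usize} gives $u(y)/u(x)\asymp(x/y)e^{y^2-x^2}$, while $y^2/x^2\le1+y^2-x^2$. For $0<x\le1$ we have $2u(x)\le u(2x)\le Cu(x)$. Hence $f$ is moderate at zero and satisfies \eqref{subcritical} if and only if $F$ is moderate and, for some $\vartheta\in(0,1)$ and $t_0>0$,
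\begin{equation}\label{index}
F(v)\le C(v/t)^\vartheta F(t)\quad\text{for }v\ge t\ge t_0.
\end{equation}
When $F$ is moderate, the value of $t_0$ affects only $C$. In that case also $f\circ h\asymp F$, because $u(h(t))\asymp t$ by \eqref{usize}.

Assume the two-sided inequality. Applied to $\tau=au(x)$ and to $\tau=T_x$, it gives
\[
f(x)\Pn(T_x\le au(x))\le CG(au(x)),\qquad G(au(x))\Pn(T_x>au(x))\le Cf(x).
\]
By Lemma \ref{spread}, $G(u(x))\asymp f(x)\asymp G(2u(x))$. So $G\asymp F$, both are moderate, and $\E F(u(X^*_t))\le KF(t)$ for some $K$.

Define $\Lambda$ by $\log(\Lambda/2)=4K+2$. By \eqref{exponential}, there is $t_0$ such that $\Pn(u(X^*_t)\ge\beta t)\ge1/(2\beta)$ whenever $t\ge t_0$ and $1\le\beta\le\Lambda$. For these $t$, integration by parts gives
\[
\int_1^\Lambda\frac{F(\beta t)}{\beta}\,\frac{d\beta}{\beta}\le F(t)+\int_t^{\Lambda t}\frac tv\,dF(v)\le(2K+1)F(t).
\]
Hence some $\beta\in[2,\Lambda]$, depending on $t$, satisfies
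\[
F(\beta t)\le\tfrac12\beta F(t)\le\beta^\vartheta F(t),\qquad\vartheta=1-\log2/\log\Lambda.
\]
Iterating this step proves \eqref{index} with $C=\Lambda^\vartheta$.

Conversely, let $F$ be moderate and satisfy \eqref{index}, where we may take $t_0=1/16$. It suffices to verify \eqref{twotests} with $G=F$. By \eqref{ito} and \eqref{aging}, $\Pn(T_x>2nu(x))\le2^{-n}$ for integers $n\ge0$. Since $F(2nt)/F(t)$ is bounded by a polynomial in $n$, this gives $\E F(T_x)\le Cf(x)$.

By \eqref{ito}, $\Pn(u(X^*_t)\ge\beta t)\le1/\beta$. So for $t\ge1/16$,
\[
\E f(X^*_t)\le CF(t)\,\E\big(1\vee(u(X^*_t)/t)\big)^\vartheta\le CF(t).
\]
Finally, moderateness at zero and \eqref{subcritical} give $q>0$ such that
\[
f(\lambda x)\le C(1+\lambda)^qe^{\lambda^2x^2}f(x)\quad\text{for }0<x\le1,\ \lambda>0.
\]
For $t\le1/16$, the bound $X^*_t\le2W^*_t$ and Brownian scaling now yield
\[
\E f(X^*_t)\le Cf(\sqrt t)\,\E\big[(1+2W^*_1)^qe^{(W^*_1)^2/4}\big]\le CF(t).
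\]
Here we used $\Pn(W^*_1>a)\le2e^{-a^2/2}$ and $u(\sqrt t)\le Ct$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\phi(v)=f(\sqrt v)$ and consider the condition
\begin{equation}\label{step}
\phi(v+a\log(1+v))\le C_a\phi(v)\quad\text{for all }v>0.
\end{equation}
Since $\log(1+v)$ increases, iteration shows that \eqref{step} holds for all $a>0$ once it holds for one. The square of $x+x^{-1}\log(1+x^2)$ lies between $x^2+2\log(1+x^2)$ and $x^2+3\log(1+x^2)$. Thus \eqref{step} is equivalent to (c).

Clearly (a) implies (b). Assume (b). Given $x>0$, put $t=e^{x^2}-1$ and $y=(x^2+\frac12\log(1+x^2))^{1/2}$. By \eqref{usize}, $u(y)\le Ct$, so $\Pn(T_y\le t)\ge c$ by Lemma \ref{spread}. Hence $cf(y)\le\E f(X^*_t)\le Cf(x)$, which is \eqref{step} with $a=1/2$.

Assume (c). Then \eqref{step} with $a=6$ shows that $f$ is moderate at zero. Iterating \eqref{step} with $a=1$, we get
\[
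\phi(w)\le C_1^{1+(w-v)/\log(1+v)}\phi(v)\le C_1e^{(w-v)/2}\phi(v)
\]
for $w\ge v\ge v_0$, if $v_0$ is large. After enlarging the constant, the resulting bound holds for $w\ge v\ge1$. This is \eqref{subcritical} with $\theta=1/2$. Moreover $g^2\le h^2\le g^2+\frac12\log(1+g^2)$, so $f\circ g\asymp f\circ h$ by \eqref{step}. Theorem \ref{clock} with $G=f\circ g$ gives (a).
\end{proof}

\section{Proofs of Theorems \ref{test} and \ref{cubic}}
In this section $G=f\circ g$, $\gamma=u\circ g$ and $s_0=e-1$. Thus $g(s_0)=1$, and by \eqref{usize},
\begin{equation}\label{gamma}
\gamma(s)\asymp s/\log^{1/2}s\quad\text{for }s\ge s_0.
\end{equation}
For a bounded stopping time $\tau$ we write $S=X^*_\tau\vee1$.

We need three lemmas. The first disposes of bounded ranges.

\begin{lemma}\label{small}
Let $f\in\A$ be moderate at zero and let $x_1>0$. There is $C<\infty$ such that for all bounded stopping times $\tau$,
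\[
\E f(g(\tau)\wedge x_1)+\E[f(S);\tau>1]\le C\,\E f(X^*_\tau).
\]
\end{lemma}

\begin{proof}
The function $f(\cdot\wedge x_1)$ is moderate, so Theorem \ref{main} bounds the first term. The second is at most $\E f(X^*_\tau)+f(1)\Pn(\tau>1)$, and $\Pn(\tau>1)$ is at most a constant times the first.
\end{proof}

Let $x\ge1$ and let $\varphi$ be a positive nondecreasing function on $(0,u(x))$. Write $\mu(r)$ for the Lebesgue measure of $\{\varphi\le r\}$. Fubini's theorem gives, for $r>0$ and $0\le w\le u(x)$,
\begin{equation}\label{fubini}
\Theta_\varphi(r):=\int_0^r\mu(q)\frac{dq}q=\int_0^{u(x)}\log^+\frac r{\varphi(v)}\,dv,\qquad
\int_0^w\varphi(v)\,dv=\int_0^\infty(w-\mu(q))^+dq.
\end{equation}
The second lemma is a tail estimate. It starts from the inequality underlying the Garsia-Neveu lemma; see \cite{LLP}.

\begin{lemma}\label{tail}
Let $\tau$ be a bounded stopping time. If $r>0$ and $1+\Theta_\varphi(r)+u(x)\le s<\infty$, then
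\[
\Pn(\tau>s)\le\Pn(X^*_\tau\ge x)+\frac1{ru(x)}\E\Big[\int_0^{u(S\wedge x)}\varphi(v)\,dv;\ \tau>1\Big].
\]
\end{lemma}

\begin{proof}
Let $\sigma=\tau\wedge T_x$. For $a\ge0$, optional stopping gives
\[
\E(\sigma-a)^+=\E[u(X_\sigma)-u(X_a);\sigma>a]\le\E[u(S\wedge x);\sigma>a].
\]
The function $k(q)=q\,\E(\sigma-1-\Theta_\varphi(q))^+$ is locally Lipschitz on $(0,\infty)$, and $k(0+)=0$. With $a=1+\Theta_\varphi(q)$, its right derivative is
\[
\E(\sigma-a)^+-\mu(q)\Pn(\sigma>a)\le\E\big[(u(S\wedge x)-\mu(q))^+;\ \tau>1\big].
\]
Integrating and using \eqref{fubini}, we see that $k(r)$ is at most the expectation in the statement. On the other hand $k(r)\ge ru(x)\Pn(\sigma>s)$, and $\sigma=\tau$ on $\{X^*_\tau<x\}$.
\end{proof}

We now examine the quantities in Theorem \ref{test}. Fix $x\ge1$ and put $t=e^{x^2}-1$, so that $\gamma(t)=u(x)$. The function
\[
\psi(r)=\max\{ru(z)-f(z):z\in\{0\}\cup[1,x]\}
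\]
is convex, vanishes at zero, and has right derivative $u(b_x(r))$. Hence $b_x$ is nondecreasing and right-continuous. Also $b_x(r)\to x$ as $r\to\infty$. Let $r_0=\min_{[1,x]}f/u>0$. Then $b_x=0$ on $[0,r_0)$, $b_x\ge1$ on $[r_0,\infty)$, and $\psi(r_0)=0$.

It follows that $\Theta_x$ vanishes on $[0,r_0]$ and is an increasing bijection of $[r_0,\infty)$ onto $\R_+$. Let $\rho$ be the inverse of this bijection and let $y(s)=u(b_x(\rho(s)))$. Then $y$ is nondecreasing with values in $[u(1),u(x)]$, and
\begin{equation}\label{rho}
\rho(s)=r_0\exp\int_0^s\frac{dv}{y(v)}.
\end{equation}
The substitution $r=\rho(s)$ and Fubini's theorem give
\begin{equation}\label{Iform}
I(x)=\int_0^\infty\frac{G(s\wedge t)}{\rho(s)y(s)}\,ds=\int_0^t\frac{dG(s)}{\rho(s)}.
\end{equation}
The objects $t,\psi,r_0,\rho,y$ depend on $x$, but the constants below do not.

\begin{lemma}\label{legendre}
For every $x\ge1$,
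\[
\int_0^\infty f(b_x(r))\,\frac{dr}{r^2}\le u(x),\qquad
\int_{s_0}^t\Big(\frac{\gamma(s)}{y(s)}-1\Big)^+ds\le I(x).
\]
\end{lemma}

\begin{proof}
The function $\psi(r)/r$ vanishes near zero, is at most $u(x)$, and has right derivative $f(b_x(r))/r^2$. This proves the first inequality. For $s_0\le s\le t$, the point $z=g(s)$ competes in the maximum defining $\psi(\rho(s))$. Thus
\[
\rho(s)\gamma(s)-G(s)\le\psi(\rho(s))\le\rho(s)y(s).
\]
Inserting $G\ge\rho(\gamma-y)^+$ in \eqref{Iform} proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
\emph{Necessity.} Assume the lower inequality. For $\tau=T_z$ it gives
\begin{equation}\label{hit}
G(s)\Pn(T_z>s)\le Cf(z),\qquad s,z>0.
\end{equation}
For $z\le1$ take $s=e^4u(z)$. Then $g(s)\ge2z$, and Lemma \ref{spread} shows that $f$ is moderate at zero. For $z\ge1$ take $s=e^{z^2+1}$. Lemma \ref{boundary} and \eqref{usize} give $\Pn(T_z>s)\ge e^{-Cz}$, so \eqref{hit} yields $f(\sqrt{z^2+1})\le e^{Cz}f(z)$. By iteration,
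\begin{equation}\label{crude}
\log\frac{f(z)}{f(1)}\le Cz^3\le Cu(z)^{1/4},\qquad z\ge1.
\end{equation}

Fix $x\ge1$. We first bound $y$ from below. Suppose that $2y(s)\le u(x)$, and define $z\in[1,x]$ by $u(z)=2y(s)$. From
\[
2\rho(s)y(s)-f(z)\le\psi(\rho(s))\le\rho(s)y(s)
\]
we get $\rho(s)\le f(z)/y(s)$. Also $r_0=f(b_x(r_0))/y(0)\ge f(1)/y(s)$. So \eqref{rho} and \eqref{crude} give
\[
s/y(s)\le\log(\rho(s)/r_0)\le Cy(s)^{1/4}.
\]
Since $y\ge u(1)$, we conclude that $y(s)\ge c\min\{(1+s)^{4/5},u(x)\}$ for all $s\ge0$. Therefore
\[
\int_0^ty(s)^{-7/4}\,ds\le C+Ctu(x)^{-7/4}\le C.
\]

Let $\tau=\inf\{s:|X_s|\ge b_x(\rho(s))\}$, so that $\tau\le T_x$. By Lemma \ref{boundary} and \eqref{rho},
\[
\Pn(\tau>s)\le\frac{Cr_0}{\rho(s)}\quad(s\ge0),\qquad
\Pn(\tau>s)\ge\frac{cr_0}{\rho(s)}\quad(0\le s\le t).
\]
The first bound says that $\Pn(\rho(\tau)>r)\le Cr_0/r$ for $r\ge r_0$. As $f\circ b_x$ is nondecreasing, Lemma \ref{legendre} gives
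\[
\E f(X^*_\tau)=\E f(b_x(\rho(\tau)))\le Cr_0\int_{r_0}^\infty f(b_x(r))\,\frac{dr}{r^2}\le Cr_0u(x).
\]
The second bound and \eqref{Iform} give $\E G(\tau)\ge cr_0I(x)$. Hence $I(x)\le Cu(x)$.

\medskip
\emph{Sufficiency.} Let $f$ be moderate at zero, let $I\le Ku$ on $[1,\infty)$, and let $\tau$ be bounded. We first estimate the contribution of one interval $[t/2,t]$ to $\E G(\tau)$, where $t=e^{x^2}-1$ is large. By Lemma \ref{legendre} and monotonicity,
\[
\frac t8\Big(\frac{\gamma(t/8)}{y(t/4)}-1\Big)\le Ku(x)\le Ct.
\]
So $y(t/4)\ge cu(x)$ by \eqref{gamma}. Let $s\in[t/2,t]$ and $s'=s-3u(x)$. For large $t$ we have $s'\ge t/4$, and then \eqref{rho} gives $\rho(s')\ge c\rho(s)$.

For $0<v<u(x)$, put
\[
\varphi_0(v)=\inf\{r:u(b_x(r))>v\},\qquad\varphi(v)=\frac{v}{u(x)}\varphi_0(v).
\]
The set $\{\varphi_0\le r\}$ has measure $u(b_x(r))$. By \eqref{fubini}, $\Theta_{\varphi_0}=\Theta_x$, and for $1\le z\le x$,
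\[
\int_0^{u(z)}\varphi_0(v)\,dv=\int_0^\infty\big(u(z)-u(b_x(r))\big)^+dr=\sup_{r\ge0}\big(ru(z)-\psi(r)\big)\le f(z).
\]
Since $\int_0^{u(x)}\log(u(x)/v)\,dv=u(x)$, it follows that
\[
\Theta_\varphi\le\Theta_x+u(x),\qquad\int_0^{u(z)}\varphi(v)\,dv\le\frac{u(z)}{u(x)}f(z).
\]
As $u(x)\ge1$, Lemma \ref{tail} applies with $r=\rho(s')$. For $t/2\le s\le t$ it gives
\begin{equation}\label{block}
\Pn(\tau>s)\le\Pn(X^*_\tau\ge x)+\frac C{\rho(s)u(x)}\E\Big[\frac{u(S\wedge x)}{u(x)}f(S\wedge x);\ \tau>1\Big].
\end{equation}

Next, with $\Delta=G(t)-G(t/2)$, we claim that
\begin{equation}\label{blockmass}
\int_{t/2}^t\frac{dG}\rho\le2Ku(x)\frac\Delta{f(x)}.
\end{equation}
If $\Delta\ge f(x)/2$, this follows directly from \eqref{Iform}. Otherwise $G(t/2)>f(x)/2$. In that case \eqref{Iform} gives $G(t/2)/\rho(t/2)\le Ku(x)$, and the integral is at most $\Delta/\rho(t/2)$. This proves \eqref{blockmass}.

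Take $t=2^j$ and write $x_j,\Delta_j$ for the corresponding $x,\Delta$. Choose $j_0$ so that the preceding estimates hold for $j>j_0$. Integrating \eqref{block} against $dG$, using \eqref{blockmass}, and summing over $j>j_0$, we obtain
\[
\begin{split}
\E G(\tau)\le{}&\E G(\tau\wedge2^{j_0})+\sum_{j>j_0}\Delta_j\Pn(X^*_\tau\ge x_j)\\
&+C\,\E\Big[\sum_{j>j_0}\frac{\Delta_j}{f(x_j)}\frac{u(S\wedge x_j)}{u(x_j)}f(S\wedge x_j);\ \tau>1\Big].
\end{split}
\]
Since $\Delta_j=f(x_j)-f(x_{j-1})$, the first sum is at most $\E f(X^*_\tau)$. Since $u(x_j)\asymp2^j/\sqrt j$, the second sum is at most
\[
\sum_{j>j_0:\,x_j\le S}\Delta_j+f(S)\sum_{j>j_0:\,x_j>S}\frac{u(S)}{u(x_j)}\le Cf(S).
\]
Lemma \ref{small} now yields $\E G(\tau)\le C\,\E f(X^*_\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cubic}]
(a) Let $\Gamma(z)=\kappa z^3+(A+1)z^2$. For $x\ge1$, define $\varphi$ on $(0,u(x))$ by $\varphi(u(z))=e^{\Gamma(z)}$. By \eqref{usize} and the value of $\kappa$, we have $u(w)\Gamma'(w)\le(2w+C)e^{w^2}$ for all $w\ge0$. Hence for $0<z\le x$,
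\[
\Theta_\varphi(e^{\Gamma(z)})=\int_0^z(\Gamma(z)-\Gamma(w))\,du(w)=\int_0^zu(w)\Gamma'(w)\,dw\le e^{z^2}+Cu(x).
\]
Let $x\ge L\ge2$ and take $z^2=x^2-L/x$. Then $e^{z^2}\le e^{x^2}-Le^{x^2}/(2x)$. By \eqref{usize}, we can fix $L$ so large that $\Theta_\varphi(e^{\Gamma(z)})\le e^{x^2}-3u(x)$ for all $x\ge L$. Lemma \ref{tail} then applies with $s=e^{x^2}-1$ and $r=e^{\Gamma(z)}$. Moreover $\Gamma(x)-\Gamma(z)\le C$, so $r\ge ce^{\Gamma(x)}$.

For $1\le w\le x$ and $0\le v\le w$, we have $\Gamma(w)-\Gamma(v)\ge\kappa w^2(w-v)$ and $u'(v)\le Cwu(w)$. Thus
\[
\int_0^{u(w)}\varphi=\int_0^we^{\Gamma(v)}u'(v)\,dv\le Cu(x)\frac{e^{\Gamma(w)}}w.
\]
So for bounded $\tau$ and $x\ge L$, Lemma \ref{tail} gives
\[
\Pn(g(\tau)>x)\le\Pn(X^*_\tau\ge x)+C\,\E\Big[\frac{e^{\Gamma(S\wedge x)-\Gamma(x)}}{S\wedge x};\ \tau>1\Big].
\]
We integrate this against $df(x)$ over $[L,\infty)$. Inside the last expectation, the range $x\le S$ contributes at most $f(S)$. By \eqref{increments} and integration by parts, the range $x>S$ contributes at most
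\[
\frac1S\int_S^\infty f(x)\Gamma'(x)e^{\Gamma(S)-\Gamma(x)}\,dx\le\frac{Cf(S)}S\int_S^\infty x^2e^{S^2-x^2}\,dx\le Cf(S).
\]
Therefore
\[
\E f(g(\tau))\le\E f(g(\tau)\wedge L)+\E f(X^*_\tau)+C\,\E[f(S);\tau>1],
\]
and Lemma \ref{small} proves (a).

(b) By Theorem \ref{test}, $I\le Ku$ on $[1,\infty)$ for some $K$. Fix $x\ge1$ and put
\[
J(s)=\int_{s_0}^s\Big(\frac{\gamma(v)}{y(v)}-1\Big)^+dv,\qquad s_0\le s\le t.
\]
Suppose that $y(s)\le\gamma(s)$. For $r\le\rho(s)$ we then have $b_x(r)\le g(s)$, and hence $b_x(r)=b_{g(s)}(r)$. So the functions $y$ attached to the levels $x$ and $g(s)$ agree on $[0,s]$. Lemma \ref{legendre} at the level $g(s)$ gives $J(s)\le K\gamma(s)$. The integrand of $J$ vanishes at all other points, $J$ is continuous, and $\gamma$ is increasing. It follows that $J\le K\gamma$ on all of $[s_0,t]$. Integrating by parts, we get
\[
\int_{s_0}^t\frac{dJ}\gamma\le K+K\log\frac{\gamma(t)}{\gamma(s_0)}\le Cx^2.
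\]
On the other hand, \eqref{usize} gives
\[
\int_{s_0}^t\frac{ds}{\gamma(s)}=\int_1^x\frac{2ze^{z^2}}{u(z)}\,dz=\kappa x^3+O(x).
\]
We have $ds/y\le(ds+dJ)/\gamma$ on $[s_0,t]$. Also $y\ge u(1)$ and $r_0\le f(1)/u(1)$. Thus \eqref{rho} yields $\log\rho(t)\le\kappa x^3+Cx^2$. Finally, by \eqref{Iform},
\[
f(x)=G(t)\le\rho(t)I(x)\le K\rho(t)u(x)\le\exp(\kappa x^3+Cx^2).\qedhere
\]
\end{proof}

\end{document}
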